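# THE EXACT EXPONENT IN THE ALMOST SURE INVARIANCE PRINCIPLE FOR LINEAR STOCHASTIC APPROXIMATION WITH A FIXED DESIGN

Claude

*Autonomous unpublished manuscript*

We consider linear stochastic approximation with gain $1/n$ and nonrandom coefficient matrices that satisfy the usual averaging and stability conditions. We ask how fast their means must converge for the procedure to inherit an almost sure invariance principle from its errors, if the (nondegenerate) Brownian motion may be chosen anew. We find a condition that is necessary and sufficient at the level of exponents, up to a ceiling set by the limit matrix. For independent errors whose moments grow subpolynomially, and matrices that do likewise, we compute the optimal exponent for every design.

*AMS subject classifications.* Primary 62L20; secondary 60F17, 60G30.

*Key words and phrases.* Stochastic approximation, linear filtering, almost sure invariance principles, exact coupling, long memory.

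## 1. Introduction.

We use the Euclidean norm on $\mathbb R^d$ and the associated operator norm, and write $|X|_2=(E\|X\|^2)^{1/2}$.

Suppose that $\theta_0$ is estimated from observations $y_n=\theta_0^TZ_n+\varepsilon_n$ by the procedure $\theta_{n+1}=\theta_n+n^{-1}Z_n(y_n-Z_n^T\theta_n)$. Then $U_n=\theta_n-\theta_0$ satisfies

$$U_{n+1}=(I-n^{-1}\Gamma_n)U_n+n^{-1}V_n,\qquad n\ge1,\tag{1.1}$$

with $\Gamma_n=Z_nZ_n^T$ and $V_n=Z_n\varepsilon_n$. We study (1.1) for general matrices $\Gamma_n$, called the *design*, and general *errors* $V_n$. Let $\Gamma$ be the limit of the means of the design, and put

$$G_n=\sum_{k\le n}(\Gamma_k-\Gamma),\qquad S_n=\sum_{k\le n}V_k,\qquad T_n=nU_{n+1},\qquad \Lambda=\Gamma-I.$$

Walk and Zsidó (1989) studied convergence under such averaging hypotheses, and Walk (1988) proved a weak invariance principle. Almost sure invariance principles with rates are due to Heunis (1994) for mixing data and to Kouritzin (1996) for data that satisfy such a principle themselves.

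Berger (1997) replaced the invariance principle for the design by the requirement

$$G_n=O(n^q)\quad\text{for some }q<1.\tag{1.2}$$

Let $\gamma>\frac12$ be the least real part of an eigenvalue of $\Gamma$. Suppose that the $\|\Gamma_n\|$ have bounded means and that $S_n-W_n=O(n^{1/2-\eta})$ a.s. for a Brownian motion $W$. Berger showed that

$$T_n-Y_n=O(n^{1/2-\sigma})\quad\text{a.s.},\qquad Y_t:=\int_0^t(s/t)^\Lambda\,dW_s,\tag{1.3}$$

for $0\le\sigma<\min\{\frac13(1-q),\eta,\gamma-\frac12-\eta\}$.

Polynomial rates for $G_n$ also underlie the strong laws of Kouritzin and Sadeghi (2015) for data with long memory or heavy tails. More recent Gaussian approximations, such as those of Xie, Jin, Liang and Zhang (2024), Li, Liang and Zhang (2026) and Keslin and Wu (2026), concern sums of iterates or constant gains.

In Berger's theorem, $Y$ is built from the Brownian motion that approximates the errors. An invariance principle, however, asserts only that *some* Brownian motion will do. This leads to our question: *for a given design, what is the best exponent in (1.3) over all Brownian motions, and is a condition like (1.2) needed at all?*

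We answer this for nonrandom designs, nondegenerate Brownian motions and exponents below $\min\{\frac12,\gamma-\frac12\}$. The conclusions are as follows.

1. What is needed is (1.2) *after subtracting from $\Gamma_n$ a sequence $B_n$ with $\sum\|B_n\|^2/n<\infty$*. The best such $q$ gives the exact exponent $1-q$ permitted by the design (Theorem 2.1).
2. For independent errors, under a growth condition, the best exponent is an explicit function of the design and the error covariances (Theorem 2.2).
3. A stationary design with more than two moments costs nothing if its covariances decay like $(\log k)^{-1-\epsilon}$, although (1.2) may then fail for every $q<1$ (Corollary 2.1).
4. For the filter above, with Gaussian input whose covariances decay like $k^{-\alpha}$, the exact exponent given the input is $2\alpha/(1+2\alpha)$, up to the same ceiling (Corollary 2.2). For $\alpha<\frac12$, Berger's theorem gives at most $\alpha/3$.

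The constructions combine absolute continuity, in the spirit of Kakutani (1948), with Goldstein's (1979) exact coupling. The invariance of almost sure approximations under absolutely continuous changes of measure has been used for dynamical systems by Korepanov (2018) and Gouëzel (2018). Our dyadic construction follows the pattern of Komlós, Major and Tusnády (1975), and the passage to Gaussian errors rests on work of Zaitsev. To our knowledge, the criteria below and the matching lower bounds for all couplings are new.

## 2. The results.

The matrices $\Gamma_n$ are nonrandom, and $U_1$ is arbitrary. We fix a positive definite matrix $\Sigma$. Every Brownian motion $W$ has $\operatorname{cov}W_1=\Sigma$, and $Y$ is defined by (1.3).

**CONDITION 2.1.** The least real part $\gamma$ of an eigenvalue of $\Gamma$ exceeds $\frac12$.

**CONDITION 2.2.** $G_n=o(n)$ and $\sum_{k\le n}\|\Gamma_k\|=O(n)$.

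Put $\bar\sigma=\min\{\frac12,\gamma-\frac12\}$. For random sequences $x$ and $y$, write $x\approx_\sigma y$ if they can be coupled so that $x_n-y_n=O(n^{1/2-\sigma})$ a.s. Let $e(x,y)$ be the supremum of the $\sigma\in(0,\bar\sigma)$ with $x\approx_\sigma y$. Here and below, $\sup\emptyset=0$. The best exponents for the errors and for the procedure are

$$\eta^*=e(S,W),\qquad \sigma^*=e(T,Y).$$

An *interval* is a set of integers $J=(s,t]$ with $1\le s<t\le 2s$. We write $s_J=s$, $|J|=t-s$ and $x(J)=x_t-x_s$. Given a function $f\ge0$ on intervals, call $J$ *$\sigma$-visible* if

$$f(J)\,|J|^{1/2}\ge s_J^{1/2-\sigma}.$$

Call $f$ *$\sigma$-summable* if $\sum_i f(J_i)^2<\infty$ for every sequence of disjoint $\sigma$-visible intervals. One may think of $f(J)|J|^{1/2}$ as a displacement of the path on $J$, and of $f(J)^2$ as the entropy needed to hide it. Define

$$a(J)=\frac{\|G(J)\|}{(s_J|J|)^{1/2}},\qquad \kappa=\sup\{\sigma\in(0,\bar\sigma):a\text{ is }\sigma\text{-summable}\}.$$

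An interval is $\sigma$-visible for $a$ exactly when $\|G(J)\|\ge s_J^{1-\sigma}$.

**THEOREM 2.1.** *Assume Conditions 2.1 and 2.2, and let the errors be arbitrary. Then the two smallest of the numbers $\eta^*,\sigma^*,\kappa$ are equal. In particular, $\sigma^*\ge\min\{\eta^*,\kappa\}$, with equality if $\eta^*\ne\kappa$.*

*Moreover, $\kappa$ is the supremum of the $\sigma\in(0,\bar\sigma)$ for which one can write*

$$\Gamma_n-\Gamma=B_n+R_n-R_{n-1},\qquad \sum_n\frac{\|B_n\|^2}{n}<\infty,\qquad R_n=O(n^{1-\sigma}).\tag{2.1}$$

Thus, if the errors have exponent at least $\sigma$, the procedure has exponent at least $\sigma$ if and only if $\kappa\ge\sigma$. For independent errors we can also compute $\eta^*$ and settle the case $\eta^*=\kappa$.

**CONDITION 2.3.** The $V_n$ are independent and centered, and $\|\Gamma_n\|+E\|V_n\|^p=O(n^\epsilon)$ for all $p,\epsilon>0$.

Let $\Sigma_n=\operatorname{cov}V_n$ and $\Sigma(J)=\sum_{k\in J}\Sigma_k$, and define

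$$b(J)=\big\||J|^{-1}\Sigma(J)-\Sigma\big\|,\qquad \nu=\sup\{\sigma\in(0,\bar\sigma):b\text{ is }\sigma\text{-summable}\}.$$

**THEOREM 2.2.** *Under Conditions 2.1–2.3,*

$$\eta^*=\nu\qquad\text{and}\qquad\sigma^*=\min\{\kappa,\nu\}.$$

*If $\Sigma_n=\Gamma_n$ for all $n$ and $\Sigma=\Gamma$, then $\sigma^*=\nu$.*

Random designs are treated by conditioning on them. Exponents then refer to the conditional laws.

**COROLLARY 2.1.** *Let $(\Gamma_n)$ be strictly stationary, with mean $\Gamma$ satisfying Condition 2.1. Suppose that $E\|\Gamma_1\|^p<\infty$ for some $p>2$ and that*

$$\sum_{j\ge0}E\|2^{-j}G_{2^j}\|^2<\infty.\tag{2.2}$$

*Then, for almost every design, $\kappa=\bar\sigma$ and hence $\sigma^*=\eta^*$.*

*Suppose also that $\gamma>1$ and that the errors are i.i.d., independent of the design and centered, with covariance $\Sigma$ and a finite exponential moment. Then there is a coupling with $T_n-Y_n=O(\log n)$ a.s.*

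**COROLLARY 2.2.** *Let $(z_n)_{n\in\mathbb Z}$ be a centered stationary Gaussian sequence with $Ez_0z_k\sim ck^{-\alpha}$, where $c,\alpha>0$. Put $Z_n=(z_n,\dots,z_{n-d+1})^T$, and suppose that $\Gamma=\Sigma=EZ_1Z_1^T$ satisfies Condition 2.1. Let the $\varepsilon_n$ be i.i.d. and independent of $z$, with mean $0$, variance $1$ and all moments finite. If $\Gamma_n=Z_nZ_n^T$ and $V_n=Z_n\varepsilon_n$, then, for almost every input $z$,*

$$\sigma^*=\eta^*=\min\Big\{\frac{2\alpha}{1+2\alpha},\ \bar\sigma\Big\}.$$

The theorems are proved in Sections 3–5 and the corollaries in the Appendix.

**REMARK 2.1.** Let the errors be i.i.d. $N(0,\Sigma)$, so that $\sigma^*=\kappa$.

(a) Let $\Gamma_n=\Gamma+(\log(n+1))^{-r}I$. If $r>\frac12$, then $\sigma^*=\bar\sigma$, by (2.1) with $R_n=0$. If $0<r\le\frac12$, the intervals $(2^m,2^{m+1}]$ show that $\sigma^*=0$.

(b) Condition (2.2) holds if the entries of $\Gamma_n$ have covariances $O((\log k)^{-1-\epsilon})$. A scalar Gaussian design with covariances $(\log(k+e))^{-2}$ is an example that violates (1.2) for every $q<1$.

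(c) Unlike long memory, heavy tails do lower $\kappa$. Let the design be i.i.d. with $P(\|\Gamma_1\|>x)\asymp x^{-p}$, where $1<p<2$. Then $\sigma^*=\min\{1-1/p,\bar\sigma\}$ a.s. The lower bound follows from the Marcinkiewicz–Zygmund law. The upper bound follows from the Borel–Cantelli lemma applied to one-point intervals.

**REMARK 2.2.** The almost sure rate can be better than any mean square rate. Take $d=1$, $\Gamma_n=\Sigma=1$ and independent $V_n\sim N(0,1+n^{-r})$, with $0<r<\frac14$. Then $T=S$ and $Y=W$, and every coupling has $|T_n-Y_n|_2\ge cn^{1/2-r}$. But $b(J)\asymp s_J^{-r}$, which gives $\sigma^*=\nu=2r$.

**REMARK 2.3.** For random designs, the conditional couplings can be selected measurably, by the Jankov–von Neumann theorem. Our positive results therefore yield ordinary invariance principles in which $W$ is independent of the design. Our optimality statements concern such $W$ only. We do not determine the best exponent when $W$ may depend on the design, as Berger's hypotheses allow.

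## 3. Auxiliary results.

Conditions 2.1 and 2.2 are in force from now on. The letters $c$ and $C$ denote positive constants, which may be random in almost sure bounds. We use three elementary facts.

- Couplings can be glued along a common marginal. Hence $e(x,z)\ge\min\{e(x,y),e(y,z)\}$.
- Centered Gaussian vectors $\zeta_n$, however dependent, satisfy $\|\zeta_n\|=O(|\zeta_n|_2\sqrt{\log n})$ a.s.
- If $c_k\ge0$, $\sum_{k\le n}c_k=O(n)$ and $r>-1$, then partial summation gives

$$\sum_{k\le n}k^rc_k=O(n^{r+1}).\tag{3.1}$$

Put $D_n=\Gamma_n-\Gamma$ and

$$M_n=I-\frac{\Gamma_n-I}{n-1}\quad(n\ge2),\qquad P_{k,n}=M_n\cdots M_{k+1},\qquad P_{k,k}=I.$$

Then (1.1) becomes $T_n=M_nT_{n-1}+V_n$. A superscript $0$ marks the corresponding objects for the constant design $\Gamma_n\equiv\Gamma$. The first lemma is a qualitative form of the product estimates in Berger (1997), and its proof uses the same identity.

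**LEMMA 3.1.** (a) *For every integer $K\ge2$, $P_{k,n}-(k/n)^\Lambda\to0$ as $k\to\infty$, uniformly in $k\le n\le Kk$.*

(b) *For every $\beta<\gamma$, $\|P_{k,n}\|\le C(n/k)^{1-\beta}$ whenever $k\le n$.*

**PROOF.** For $k\le n\le Kk$, Condition 2.2 gives $\sum_{j=k+1}^n\|M_j-I\|\le C$, and hence $\|P_{k,n}\|\le C$. We have

$$P_{k,n}-P^0_{k,n}=-\sum_{j=k+1}^n\frac{P^0_{j,n}}{j-1}\,D_j\,P_{k,j-1}.$$

As functions of $j$, the factor to the left of $D_j$ has supremum and total variation $O(1/k)$. For the factor to the right, both are $O(1)$. Entrywise partial summation bounds the sum by $Ck^{-1}\max_{j\le Kk}\|G_j\|=o(1)$. Since $P^0_{k,n}-(k/n)^\Lambda=O(1/k)$, (a) follows.

For (b), choose $K$ with $\|K^{-\Lambda}\|<K^{1-\beta}$. By (a), $\|P_{k,Kk}\|\le K^{1-\beta}$ for large $k$. Multiplying these bounds proves (b). □

For a sequence $x=(x_n)_{n\ge1}$, define $y=\Phi x$ by

$$y_1=x_1,\qquad y_n=M_ny_{n-1}+x_n-x_{n-1}.$$

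The map $\Phi$ is a linear bijection. By Lemma 3.1,

$$T_n-(\Phi S)_n=P_{1,n}(T_1-S_1)=O(n^{1-\beta})\qquad\text{for all }\beta<\gamma.\tag{3.2}$$

**LEMMA 3.2.** *Let $0<\sigma<\bar\sigma$ and $y=\Phi x$. Then $x_n=O(n^{1/2-\sigma})$ if and only if $y_n=O(n^{1/2-\sigma})$. If $\gamma>1$ and $x_n=O(\log n)$, then $y_n=O(\log n)$.*

**PROOF.** By induction,

$$y_n-x_n=\sum_{k=2}^nP_{k,n}(M_k-I)x_{k-1}=\sum_{k=2}^n(M_k-I)y_{k-1}.\tag{3.3}$$

Also $\|M_k-I\|\le2(1+\|\Gamma_k\|)/k$. To bound $y$, apply Lemma 3.1(b) and (3.1) to the first sum. Take $\beta\in(\frac12+\sigma,\gamma)$, or $\beta\in(1,\gamma)$ in the logarithmic case. To bound $x$, apply (3.1) to the second sum. □

Let $\xi_n=W_n-W_{n-1}$, $X=\Phi W$ and $u_n=X_n/n$. Then $X_n=\sum_{k\le n}P_{k,n}\xi_k$ and

$$u_n-u_{n-1}=n^{-1}(\xi_n-\Gamma_nu_{n-1}).\tag{3.4}$$

**LEMMA 3.3.** (a) *We have $|X_n|_2\le C\sqrt n$. For large $n$,*

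$$\operatorname{cov}X_n\ge\operatorname{cov}\sum_{n/2<k\le n}P_{k,n}\xi_k\ge cnI.$$

(b) *If $0<\sigma\le\frac12$ and $\sigma<\gamma-\frac12$, then $X^0_n-Y_n=O(n^{1/2-\sigma}\sqrt{\log n})$ a.s.*

**PROOF.** Part (a) follows from Lemma 3.1, with $\beta>\frac12$ for the upper bound. For (b), write

$$Y_n=\Big(\frac{n-1}{n}\Big)^\Lambda Y_{n-1}+\int_{n-1}^n(s/n)^\Lambda\,dW_s=M_n^0Y_{n-1}+\xi_n+r_n,$$

where $|r_n|_2=O(1/n)$. With $\beta\in(\frac12+\sigma,\gamma)$, this gives

$$|X_n^0-Y_n|_2\le Cn^{1-\beta}\sum_{k\le n}k^{\beta-2}\le Cn^{1/2-\sigma}.$$

The difference is centered Gaussian, so (b) follows. □

**LEMMA 3.4.** *Let $x$ and $y$ be random sequences in $\mathbb R^d$. Suppose that the tail $\sigma$-field of $y$ is trivial, and that the relative entropy of $(x_1,\dots,x_N)$ with respect to $(y_1,\dots,y_N)$ is bounded in $N$. Then $x$ and $y$ can be coupled so that, almost surely, $x_n=y_n$ for all large $n$.*

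**PROOF.** The finite-dimensional densities are uniformly integrable, so the law of $x$ is absolutely continuous with respect to that of $y$. The two laws therefore agree on the tail $\sigma$-field. Any two laws with this property admit the required coupling, by Goldstein (1979); see also Thorisson (2000), Chapter 4. □

## 4. Proof of Theorem 2.1.

The main task is to show that $e(X,Y)=\kappa$. We do this in three steps.

**LEMMA 4.1.** *If $0<\sigma<\frac12$ and $a$ is $\sigma$-summable, then (2.1) holds.*

**PROOF.** A $\sigma$-visible one-point interval has $a\ge1$, so there are only finitely many of them. Hence $D_n=O(n^{1-\sigma})$.

Let $t_0=1$. Let $t_i$ be the least $n>t_{i-1}$ such that $n=2t_{i-1}$ or $\|G_n-G_{t_{i-1}}\|\ge t_{i-1}^{1-\sigma}$. On $J_i=(t_{i-1},t_i]$, put $B_n=G(J_i)/|J_i|$. Put also $B_1=D_1$ and $R_n=G_n-\sum_{k\le n}B_k$.

Then $R_{t_i}=0$ for all $i$. The stopping rule and the bound on $D_n$ give $R_n=O(n^{1-\sigma})$. Moreover,

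$$\sum_{n\in J_i}\|B_n\|^2/n\le a(J_i)^2.$$

The visible $J_i$ have a finite total contribution by hypothesis. The others satisfy $t_i=2t_{i-1}$ and $a(J_i)^2\le t_{i-1}^{-2\sigma}$, so their contribution is finite too. □

**PROPOSITION 4.1.** *Let $0<\sigma\le\frac12$ and $\sigma<\gamma-\frac12$. If (2.1) holds, then there is a coupling with $X_n-Y_n=O(n^{1/2-\sigma}\sqrt{\log n})$ a.s.*

**PROOF.** Kronecker's lemma gives $\sum_{k\le n}\|B_k\|^2=o(n)$. Hence the design $\Gamma+B_n$ satisfies Condition 2.2. We mark its objects by a prime.

We first compare $X$ and $X'$, driven by the same $W$. Put $\Delta_n=X_n-X'_n+R_nu_n$. Since $M_n=M_n'-(R_n-R_{n-1})/(n-1)$,

$$\Delta_n=M'_n\Delta_{n-1}+(I-M_n')R_{n-1}u_{n-1}+R_n(u_n-u_{n-1}).$$

By (3.4) and Lemma 3.3(a), this has the form

$$\Delta_n=M'_n\Delta_{n-1}+n^{-1}R_n\xi_n+r_n,\qquad |r_n|_2\le Cn^{-1/2-\sigma}(1+\|B_n\|+\|\Gamma_n\|).$$

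Take $\beta\in(\frac12+\sigma,\gamma)$. Lemma 3.1(b), the independence of the $\xi_k$ and (3.1) yield

$$|\Delta_n|_2\le Cn^{1-\beta}\Big[1+\Big(\sum_{k\le n}k^{2\beta-2-2\sigma}\Big)^{1/2}+\sum_{k=2}^nk^{\beta-1}|r_k|_2\Big]\le Cn^{1/2-\sigma}.$$

The same bound holds for $|R_nu_n|_2$. Therefore $X_n-X_n'=O(n^{1/2-\sigma}\sqrt{\log n})$ a.s.

We next compare $X'$ and $X^0$. These Markov chains have the same initial law, and transition laws $N(M_n'x,\Sigma)$ and $N(M_n^0x,\Sigma)$. The relative entropy of their first $N$ terms is

$$\frac12\sum_{n=2}^N\frac{E\|\Sigma^{-1/2}B_nX'_{n-1}\|^2}{(n-1)^2}\le C\sum_n\frac{\|B_n\|^2}{n}<\infty.$$

Given $X_m^0=x$, the vector $X_n^0$ is normal with mean $P^0_{m,n}x=o(\sqrt n)$. Its covariance does not depend on $x$ and is at least $cnI$ for large $n$. So the laws obtained from two values of $x$ merge in total variation as $n\to\infty$. The conditional probability of a tail event given $X_1^0,\dots,X_m^0$ is thus constant, and Lévy's zero–one law shows that the tail is trivial.

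Lemma 3.4 now couples $X'$ and $X^0$ so that they eventually coincide. Lemma 3.3(b) and gluing complete the proof. □

**PROPOSITION 4.2.** *If $0<\sigma<\sigma'<\bar\sigma$ and $X\approx_{\sigma'}X^0$, then $a$ is $\sigma$-summable.*

**PROOF.** Suppose that there are disjoint $\sigma$-visible intervals $J_i$, listed from left to right, with $\sum a(J_i)^2=\infty$. We construct a statistic that separates $X$ from $X^0$ but is insensitive to the coupling error.

*Shrinking the intervals.* Let $\delta\in(0,1)$ be chosen later, and put $w(J)=\sum_{k\in J}(1+\|\Gamma_k\|)$. Condition 2.2 gives $w(J)\le Cs_J$ and $\|\Gamma_n\|=o(n)$. For large $i$, we can therefore cut $J_i$ into at most $C/\delta$ intervals, each with $w\le\delta s_{J_i}$. Select one with the largest $\|G(\cdot)\|$. Replace it by an initial segment on which $\|G(\cdot)\|$ is maximal.

Discard finitely many indices and denote the new intervals by $J_i=(s_i,t_i]$. Put $g_i=\|G(J_i)\|$ and $e_i=a(J_i)^2$. Then

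$$g_i\ge c_\delta s_i^{1-\sigma},\qquad w(J_i)\le\delta s_i,\qquad \max_{k\in J_i}\|G_{t_i}-G_k\|\le2g_i,\tag{4.1}$$

and $E_N:=\sum_{i\le N}e_i\to\infty$.

*The statistic.* Define

$$L_i(x)=x(J_i)+\sum_{k\in J_i}\frac{\Lambda x_{k-1}}{k-1},\qquad F_N(x)=\sum_{i\le N}\frac{\langle G(J_i)x_{s_i},L_i(x)\rangle}{s_i|J_i|}.$$

We have $L_i(X^0)=W(J_i)$. Hence $F_N(X^0)$ is a martingale with variance at most $CE_N$, and

$$F_N(X^0)/E_N\to0\quad\text{in probability}.\tag{4.2}$$

For $X$, partial summation gives

$$L_i(X)=W(J_i)-\sum_{k\in J_i}D_ku_{k-1}=W(J_i)-G(J_i)u_{s_i}-\rho_i,$$

where $\rho_i=\sum_{k\in J_i}(G_{t_i}-G_k)(u_k-u_{k-1})$. By (3.4) and (4.1),

$$|\rho_i|_2\le Cg_i\big(|J_i|^{1/2}s_i^{-1}+w(J_i)s_i^{-3/2}\big)\le C\delta^{1/2}g_is_i^{-1/2},$$

with $C$ independent of $\delta$. Thus $F_N(X)$ is a centered martingale with variance at most $CE_N$, minus $\sum_{i\le N}A_i$, where

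$$A_i=|J_i|^{-1}\langle G(J_i)u_{s_i},\,G(J_i)u_{s_i}+\rho_i\rangle.$$

Lemma 3.3(a) gives $EA_i\ge(c-C\delta^{1/2})e_i$. Gaussian moment bounds give $|A_i|_2\le Ce_i$.

Fix $\delta$ so small that $EA_i\ge ce_i/2$. Then $F_N(X)/E_N$ is bounded in $L^2$ and has mean at most $-c/2$. Consequently it does not tend to zero in probability.

*The contradiction.* Take a coupling with $X_n-X_n^0=O(n^{1/2-\sigma'})$ a.s. Both sequences are $O(\sqrt{n\log n})$ a.s., and $\|L_i(x)\|\le C\max_{s_i\le k\le t_i}\|x_k\|$. The $i$th terms of $F_N(X)$ and $F_N(X^0)$ therefore differ by at most

$$\frac{Cg_is_i^{1-\sigma'}\sqrt{\log s_i}}{s_i|J_i|}=Ce_i\,\frac{s_i^{1-\sigma'}\sqrt{\log s_i}}{g_i}=o(e_i).$$

So $F_N(X)-F_N(X^0)=o(E_N)$ a.s. By (4.2), $F_N(X)/E_N\to0$ in probability, a contradiction. □

**COMPLETION OF THE PROOF.** Lemma 3.3(b) gives $e(X,X^0)=e(X,Y)$. The three preceding results show that this number equals both $\kappa$ and the supremum defined by (2.1). Lemma 3.2 and (3.2) give

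$$\eta^*=e(S,W)=e(\Phi S,\Phi W)=e(T,X).$$

Thus $\eta^*$, $\kappa$ and $\sigma^*$ are the values of $e$ on the three pairs formed from $T$, $X$ and $Y$. By gluing, each is at least the minimum of the other two. □

## 5. Proof of Theorem 2.2.

We write $n^{o(1)}$ for a quantity that is $O(n^\epsilon)$ for every $\epsilon>0$. The Marcinkiewicz–Zygmund inequality and Condition 2.3 give $E\|S(J)\|^p\le s_J^{o(1)}|J|^{p/2}$ for every $p\ge2$. By the Borel–Cantelli lemma, almost surely and uniformly over intervals,

$$\|S(J)\|+\|W(J)\|\le s_J^{o(1)}|J|^{1/2}.\tag{5.1}$$

We need the following special case of Theorem 3 in Zaitsev (2002). Its hypotheses follow from the properties of the classes $\mathcal A_d(\tau)$ listed in Section 3 of that paper.

**LEMMA 5.1** (Zaitsev). *Let $\zeta_1,\dots,\zeta_N$ be independent, with $c_1I\le\operatorname{cov}\zeta_j\le c_2I$ for some $c_1,c_2>0$. Suppose that each is a sum of independent centered vectors of norm at most $1$. Then they can be coupled with independent centered Gaussian vectors $\zeta_j'$, of the same covariances, so that*

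$$E\exp\Big(c\max_{k\le N}\Big\|\sum_{j\le k}(\zeta_j-\zeta_j')\Big\|\Big)\le(2N)^C.$$

*The constants $c$ and $C$ depend only on $d,c_1,c_2$.*

**PROPOSITION 5.1.** *Let $0<\sigma<\bar\sigma$. If $b$ is $\sigma$-summable, then there is a coupling with $\|S_n-W_n\|\le n^{1/2-\sigma+o(1)}$ a.s.*

**PROOF.** Let $\lambda$ be the least eigenvalue of $\Sigma$, and put $\rho_m=2^{(m+1)(1/2-\sigma)}$. Let $\ell_m$ be the least power of $2$ that is at least $4\rho_m^2/\lambda^2$. Finitely many blocks $(2^m,2^{m+1}]$ contribute only a constant to $S-W$, so we consider only large $m$.

Call the dyadic subintervals of the $m$th block with length at least $\ell_m$ *nodes*, and those with length $\ell_m$ *cells*. Call a node $K$ *bad* if $b(K)|K|^{1/2}\ge\rho_m$. Bad nodes are $\sigma$-visible.

A bad cell has $b^2\ge\lambda^2/8$, so for large $m$ there are none. Every cell then has $b\le\lambda/2$. By averaging, every node $K$ satisfies

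$$\tfrac12\Sigma\le|K|^{-1}\Sigma(K)\le\tfrac32\Sigma.\tag{5.2}$$

By (5.1), it suffices to control $S-W$ at the endpoints of cells.

*Step 1: Gaussian cell sums.* Fix $\epsilon\in(0,\frac12-\sigma)$. Let $V_n'$ be $V_n1_{\{\|V_n\|\le n^\epsilon\}}$ minus its mean. By Condition 2.3, both $|V_n-V_n'|_2$ and $\|\Sigma_n-\operatorname{cov}V_n'\|$ decrease faster than any power of $n$. In particular, $\sum\|V_n-V'_n\|<\infty$ a.s.

Apply Lemma 5.1, independently in each block, to the cell sums of the $V_n'$ divided by $\ell_m^{1/2}$. By the Borel–Cantelli lemma, the error accumulated up to the $m$th block is $O(m\rho_m)$ a.s.

The resulting Gaussian covariances can be changed to $\Sigma(K)$ with an a.s. summable error, because $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for nonnegative definite matrices. We may therefore assume that the cell sums $S(K)$ are independent with laws $N(0,\Sigma(K))$.

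*Step 2: a partition of finite entropy.* Call a node a *piece* if it is maximal among the nodes that contain no bad node, themselves included. The pieces partition each block. We claim that

$$\sum_{J\text{ a piece}}b(J)^2<\infty.\tag{5.3}$$

A piece $J$ in the $m$th block satisfies $b(J)^2\le\rho_m^2/|J|$. If it is the whole block, this is $O(2^{-2m\sigma})$, which is summable.

Otherwise, the parent of $J$ contains a minimal bad node $K$, and we assign $J$ to one such $K$. A given $K$ receives at most two pieces of each of the lengths $|K|/2,|K|,2|K|,\dots$. Their total contribution is at most $8\rho_m^2/|K|\le8b(K)^2$. The minimal bad nodes are disjoint and $\sigma$-visible, so (5.3) follows.

By (5.2), the relative entropy of $N(0,\Sigma(J))$ with respect to $N(0,|J|\Sigma)$ is at most $Cb(J)^2$. Apply Lemma 3.4 to the two sequences of increments over pieces, using (5.3) and Kolmogorov's zero–one law. We obtain a coupling in which $S(J)=W(J)$ for all but finitely many pieces. Thus $S-W$ is bounded on the endpoints of pieces.

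*Step 3: filling in the pieces.* We proceed down each piece until we reach the cells. If a node $K$ has halves $K'$ and $K''$, take a new independent standard normal vector $\zeta_K$ and set

$$\begin{aligned}S(K')&=\Sigma(K')\Sigma(K)^{-1}S(K)+\big(\Sigma(K')^{-1}+\Sigma(K'')^{-1}\big)^{-1/2}\zeta_K,\\ W(K')&=\tfrac12W(K)+\tfrac12(|K|\Sigma)^{1/2}\zeta_K.\end{aligned}$$

These formulas give the correct conditional laws. The vector

$$d_K=\big[S(K')-\tfrac12S(K)\big]-\big[W(K')-\tfrac12W(K)\big]$$

is a linear function of $S(K)$ and $\zeta_K$, and hence is centered Gaussian. Matrix inversion and the square root are Lipschitz on compact sets of positive definite matrices. Since $K'$ and $K''$ are not bad, (5.2) gives

$$|d_K|_2\le C\big(b(K')+b(K'')\big)|K|^{1/2}\le C\rho_m.$$

The maximum of $\|d_K\|$ in the $m$th block is therefore $O(\rho_m\sqrt m)$ a.s.

The value of $S-W$ at the midpoint of $K$ is the mean of its values at the endpoints, plus $d_K$. There are at most $m$ levels, so $S-W=O(\rho_mm^{3/2})$ at all cell endpoints in the block. □

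**PROPOSITION 5.2.** *Let $0<\sigma<\sigma'<\bar\sigma$. If $S\approx_{\sigma'}W$ or $T\approx_{\sigma'}Y$, then $b$ is $\sigma$-summable.*

**PROOF.** Under either hypothesis, $S$ and $W$ can be coupled so that, almost surely and uniformly over intervals,

$$\|S(J)-W(J)\|\le s_J^{o(1)}\big(s_J^{1/2-\sigma'}+|J|s_J^{-1/2}\big).\tag{5.4}$$

This is clear in the first case. In the second, (3.2) and Lemma 3.3(b) give a coupling with $(\Phi S)_n-(\Phi^0W)_n=O(n^{1/2-\sigma'})$. Both sequences are then $O(\sqrt{n\log n})$. Since $\|M_k-I\|\le k^{-1+o(1)}$ by Condition 2.3, the last expression in (3.3) yields (5.4).

Suppose that $b$ is not $\sigma$-summable. Then, for infinitely many $n=2^m$, there are disjoint $\sigma$-visible intervals $J_i$ with $n\le s_{J_i}<2n$ and $\sum_ib(J_i)^2\ge m^{-2}$. All limits below are taken along these $n$.

Write $b_i=b(J_i)$ and $\ell_i=|J_i|$. Then

$$\sum_i\ell_i\le3n,\qquad \ell_i^{-1/2}\le b_in^{\sigma-1/2}.\tag{5.5}$$

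Since $b_i\le n^{o(1)}$, we have $\ell_i\ge n^{1-2\sigma-o(1)}$.

Fix $0<\epsilon<\min\{\sigma'-\sigma,1-2\sigma\}$ and put $h=[n^\epsilon]$. Cut each $J_i$ into $h$ intervals $J_{ij}$ with lengths between $\ell_i/(2h)$ and $2\ell_i/h$. Choose unit vectors $v_i$ such that

$$\theta_i:=\langle v_i,(\ell_i^{-1}\Sigma(J_i)-\Sigma)v_i\rangle=\pm b_i.$$

Define

$$F(x)=\sum_i\frac{h\theta_i}{\ell_i}\sum_{j=1}^h\Big(\langle v_i,x(J_{ij})\rangle^2-|J_{ij}|\langle v_i,\Sigma v_i\rangle\Big),\qquad \mathcal E=h\sum_ib_i^2\ge\frac{h}{m^2}.$$

Then $EF(W)=0$ and $EF(S)=\mathcal E$. By independence and the fourth moment bound, both variances are at most

$$n^{o(1)}\sum_i\Big(\frac{hb_i}{\ell_i}\Big)^2h\Big(\frac{\ell_i}{h}\Big)^2=n^{o(1)}\mathcal E=o(\mathcal E^2).$$

Hence $(F(S)-F(W))/\mathcal E\to1$ in probability under every coupling.

For the coupling in (5.4), however, (5.1), (5.5) and the Cauchy–Schwarz inequality give, almost surely,

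$$\begin{aligned}|F(S)-F(W)|&\le n^{o(1)}\sum_i\frac{h^2b_i}{\ell_i}\Big(\frac{\ell_i}{h}\Big)^{1/2}\Big(n^{1/2-\sigma'}+\frac{\ell_i}{h\sqrt n}\Big)\\&\le n^{o(1)}\big(h^{1/2}n^{\sigma-\sigma'}\mathcal E+\mathcal E^{1/2}\big)=o(\mathcal E).\end{aligned}$$

This is a contradiction. □

**COMPLETION OF THE PROOF.** Propositions 5.1 and 5.2 give $\eta^*=\nu$ and $\sigma^*\le\nu$. Theorem 2.1 then gives $\kappa\ge\min\{\eta^*,\sigma^*\}=\sigma^*$ and $\sigma^*\ge\min\{\kappa,\nu\}$. Hence $\sigma^*=\min\{\kappa,\nu\}$.

If $\Sigma_n=\Gamma_n$ and $\Sigma=\Gamma$, then $a(J)=b(J)(|J|/s_J)^{1/2}\le b(J)$. Therefore $\kappa\ge\nu$. □

## APPENDIX

**Stationary designs.** We verify the criteria in the two situations described in Section 2.

**PROOF OF COROLLARY 2.1.** The ergodic theorem and (2.2) imply Condition 2.2 a.s. Put $r=\frac12-\frac1p$, and divide the $m$th dyadic block into intervals of length $2^{[rm]}$. Let $B_n$ be the mean of the $D_k$ over the interval containing $n$, with $B_1=D_1$. Put $R_n=G_n-\sum_{k\le n}B_k$. By stationarity and (2.2),

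$$E\sum_{n\ge2}\frac{\|B_n\|^2}{n}\le\sum_{m\ge0}E\big\|2^{-[rm]}G_{2^{[rm]}}\big\|^2<\infty.$$

Also $D_n=o(n^{1/p})$ a.s., so $R_n=O(n^{r+1/p})=O(n^{1/2})$. Thus (2.1) holds with $\sigma=\frac12$, and Theorem 2.1 gives the first assertion.

Under the additional hypotheses, the multidimensional Komlós–Major–Tusnády theorem [Zaitsev (2002), Corollary 2] gives a coupling with $S_n-W_n=O(\log n)$ a.s. Lemma 3.2 and (3.2) yield $T_n-X_n=O(\log n)$. Now apply Proposition 4.1 with $\sigma=\frac12$ and glue the couplings. □

**PROOF OF COROLLARY 2.2.** The input is ergodic, and $\|Z_n\|^2=O(\log n)$ a.s. Hence Conditions 2.2 and 2.3 hold for almost every input, with $\Sigma_n=\Gamma_n$. By Theorem 2.2, it remains to compute $\nu$.

Put $\alpha'=\min\{\alpha,\frac12\}$. The entries of $G(J)$ are centered quadratic polynomials in Gaussian variables, with variances at most

$$C\sum_{j,k\in J}(1+|j-k|)^{-2\alpha}\le C|J|^{2-2\alpha'}\log(2|J|).$$

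Hypercontractivity and the Borel–Cantelli lemma give, almost surely and uniformly over intervals,

$$b(J)\le s_J^{o(1)}|J|^{-\alpha'}.\tag{A.1}$$

If $\alpha\ge\frac12$, there are only finitely many $\sigma$-visible intervals for each $\sigma<\frac12$. Hence $\nu=\bar\sigma$, as asserted.

Now let $\alpha<\frac12$ and $0<\sigma<\frac12$, and put $\tau=(1-2\sigma)/(1-2\alpha)$. By (A.1), a $\sigma$-visible interval with $n\le s_J<2n$ has length at least $n^{\tau-o(1)}$. Any disjoint family of such intervals satisfies

$$\sum_ib(J_i)^2\le n^{o(1)}\sum_i|J_i|\cdot|J_i|^{-1-2\alpha}\le n^{1-\tau(1+2\alpha)+o(1)}.$$

This is summable over $n=2^m$ if $\tau(1+2\alpha)>1$, which is equivalent to $\sigma<2\alpha/(1+2\alpha)$.

Suppose instead that $\sigma>2\alpha/(1+2\alpha)$, and choose $\mu$ with $\tau<\mu<1/(1+2\alpha)$. For $n=2^m$, put $\ell=[n^\mu]$ and take $N=[n/\ell]$ disjoint intervals of length $\ell$ in $(n,2n]$. For each of them, the upper left entry of $G(J)$ has variance

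$$2\sum_{j,k\in J}(Ez_jz_k)^2\ge c\ell^{2-2\alpha}.$$

By Carbery and Wright (2001), a nonzero quadratic polynomial $Q$ in Gaussian variables satisfies $P(|Q|\le\epsilon|Q|_2)\le C\epsilon^{1/2}$, with $C$ absolute. Hence

$$P\big(b(J)<\ell^{-\alpha}/m\big)\le Cm^{-1/2}.$$

By Markov's inequality, with probability tending to one at least $N/2$ of the intervals have $b(J)\ge\ell^{-\alpha}/m$. Almost surely this happens for infinitely many $m$.

For large $m$ these intervals are $\sigma$-visible, because $\mu>\tau$. Their total contribution is at least $N\ell^{-2\alpha}/(2m^2)$, which tends to infinity because $\mu(1+2\alpha)<1$. Thus $b$ is almost surely not $\sigma$-summable. Letting $\sigma$ range over the rationals completes the proof. □
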